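\documentclass[onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\IEEEQED}
\newcommand{\qed}{{\hfill\IEEEQED}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ab}{\mathbb{A}}

\begin{document}

\title{The Correlation Cost of Three Random Variables\protect\\ with Shared Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how three non-communicating parties can generate many copies of a
finite distribution $Q(XYZ)$ from entanglement together with public and private
random bits. Chitambar, Hsieh and Winter found the trade-off between the two
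classical resources and asked what entanglement adds. Measuring entanglement by
the logarithm of the Schmidt rank, we give three answers.
First, if $Q$ has full support, entanglement is strictly cheaper than secret key
at every point of their trade-off where any key is needed. The same holds for
secrecy formation against an adversary with unlimited public communication. For
two variables with arbitrary support, entanglement beats Wyner's common
information exactly when the latter exceeds the mutual information.
Second, if $Q$ has full support, a small rate $E$ of entanglement between two of
the parties saves $(\kappa+o(1))\sqrt{E/\log(1/E)}$ public bits. We give a
single-letter formula for $\kappa\geq0$, which is positive, for example, whenever
$Z$ is constant and $X,Y$ are dependent.
Third, if each variable is a function of the other two, we determine the entire
rate region for public bits, private bits, GHZ states and ebits. Here ebits are
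worth no more than private bits, and the gain from GHZ states is governed by the
abelian group tables contained in the support of $Q$.
\end{abstract}

\section{Introduction}
\label{Sect:Intro}

Separated parties who wish to imitate a joint distribution must share something
beforehand. When two parties share random bits, the least sufficient rate is
Wyner's common information $C(X:Y)$ \cite{Wyner}. Chitambar, Hsieh and Winter
\cite{CHW} extended this to three parties and two sources. Alice, Bob and
Charlie all see public bits, Alice and Bob also see private bits, and together
they must output many copies of $XYZ$. The optimal trade-off has a single-letter
description. So does the earlier problem of secrecy formation, where Charlie is
an eavesdropper \cite{RW,Winter}. Ref.~\cite{CHW} ends by asking what is gained
when entanglement replaces or supplements the two kinds of randomness. That
question is the subject of this paper.

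Each classical source has a coherent counterpart: the ebit for a private bit,
and the Greenberger--Horne--Zeilinger (GHZ) state for a public bit. Examples of
a gain are easy to find. One GHZ state, measured in the conjugate basis, yields
three random bits of even parity \cite{HBB}, which classically cost two public
bits. It is harder to say anything about general distributions, or to prove a
matching converse. Already for two parties the cost is a regularized
entanglement of purification \cite{THLD,Hayashi}, and that quantity is not
additive on general quantum states \cite{KG,BN}.

We treat two opposite classes of distributions. The first consists of those with
full support, and so contains almost every distribution. Here entanglement is
strictly cheaper than key whenever key is needed at all
(Theorem~\ref{Thm:Strict}). For two variables we remove the support assumption
and identify all exceptions. We also find the value of a small rate of
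entanglement, up to an error $o(\sqrt{E/\log(1/E)})$
(Theorem~\ref{Thm:Exchange}). A private bit never saves more than one public
bit. By contrast, the first ebits save unboundedly many public bits each
whenever the coefficient $\kappa$ in that theorem is positive.

In the second class, each variable is a function of the other two. These are the
distributions for which public randomness can do no better than describe the
whole sample. For them we prove a single-letter region for all four resources
(Theorem~\ref{Thm:Latin}). The answer depends on algebraic structure that the
classical region does not see. For instance, the multiplication table of a
finite group $\Gamma$ costs $\log(|\Gamma|^2/\alpha(\Gamma))$ GHZ states per copy,
where $\alpha(\Gamma)$ is the largest order of an abelian subgroup. The converse
rests on a rigidity lemma whose error bound is independent of the dimension. We
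do not obtain the full region for an arbitrary distribution.

Entanglement was first compared with secret key for such a task by Winter
\cite{Winter}. In the one-shot setting, specially built distributions give
exponential separations \cite{ASTVW}, and the exact cost is described by the
positive semidefinite rank \cite{JSWZ}. There are also multipartite and hybrid
versions \cite{JWYZ,LWY}. Our inner bound for ebits is the protocol of Chen and
Winter \cite{CW} with two layers of randomness. The new points are that it
gives a strict gain in the generality above, and that it is optimal to first
order. Gu \emph{et al.} \cite{Gu} proved a dichotomy of the same flavor for the
memory of a stochastic process. Their classical benchmark is the entropy $H(W)$
of a hidden variable, whereas ours is the smaller rate $I(XY;W)$. Attainment of
the Holevo lower bound in visible compression, the other extreme from ours, is
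studied in \cite{Polloreno}. Tang, Zhu and Wang \cite{TZW} prepare quantum
states from a GHZ source and count communication, which our collaborative model
forbids. Expanding GHZ correlations in matrix elements, as we do, is a familiar
way to bound Bell violations \cite{BBLV}.

Sect.~\ref{Sect:Reduction} puts protocols into a normal form and
Sect.~\ref{Sect:Models} defines the models. The results are stated in
Sect.~\ref{Sect:Results} and proved in Sects.~\ref{Sect:Converse} and
\ref{Sect:Coding}. One operator inequality is left to the Appendix.

All alphabets are finite and $\log$ is to base two. We write $X-U-Y$ for a
Markov chain and $\langle\lambda,P\rangle$ for the mean of a function $\lambda$
under $P$. The $\ell_1$, trace and operator norms are $\|\cdot\|_1$,
$\|\cdot\|_{\rm tr}$ and $\|\cdot\|$. The outputs of a protocol carry hats. For
a bipartite distribution $P$, the entanglement entropy of
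$|\sqrt P\rangle=\sum_{x,y}\sqrt{P(x,y)}\,|x\rangle|y\rangle$ is denoted by
$\mc{E}(P)$.

\section{Replacing Shared Randomness by Shared States}
\label{Sect:Reduction}

Three conversions need no communication. A GHZ state measured in the standard
basis is a public bit. An ebit measured in the same way is a private bit. A
public bit can do the work of a private bit, since a collaborating Charlie may
ignore it.

By the first two conversions, we may assume in a converse that the parties share
nothing but a state
\begin{equation}
\label{Eq:Normal}
|\psi\rangle=\sum_w\sqrt{p_w}\,|w\rangle|w\rangle|w\rangle\otimes|\phi\rangle,
\qquad p_w>0.
\end{equation}
The label $w$ comprises the public variable and the GHZ label. The pure state
$\phi$ of Alice and Bob comprises their private variable and their entanglement.

Any party can read the label $W$. If Charlie reads it while Alice and Bob follow
the protocol, we obtain a joint law for $W\hat X^n\hat Y^n$. If Alice reads it
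while Charlie follows the protocol, we obtain a joint law for $W\hat Z^n$. We
shall use only these two laws. Reading $W$ generally changes the joint law of
the three outputs, which is why the classical converse does not apply.

\section{Three Models of Correlation Generation}
\label{Sect:Models}

\subsection{Collaborative Scenario with Shared Randomness}

The common information $C(X:Y)$ is the minimum of $I(XY;W)$ subject to $X-W-Y$.
Likewise, $C(X:Y:Z)$ is the minimum of $I(XYZ;W)$ over all $W$ given which the
three variables are independent. Suppose that the parties share a uniform public
variable of rate $R_P$, and that Alice and Bob share an independent uniform
variable of rate $R_K$. They must produce $Q^n$ by local channels, with
vanishing $\ell_1$ error.

\begin{theorem}[Chitambar, Hsieh and Winter \cite{CHW}]
\label{Thm:CHW}
The pair $(R_P,R_K)$ is achievable iff $R_P\geq I(XYZ;U)$ and
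$R_K\geq I(XY;V|U)$ for some finite extension $XYZUV$ of $Q$ with $XY-U-Z$ and
$X-UV-Y$. The ranges of $U$ and $V$ can be bounded in terms of the alphabets.
\end{theorem}

Let $R_K(R_P)$ be the least private rate at public rate $R_P$. It is finite and
positive exactly when $C(XY:Z)\leq R_P<C(X:Y:Z)$.

\subsection{Adversarial Scenario}

Here Alice and Bob may communicate freely over a public classical channel. Their
outputs, together with the transcript, must be close in $\ell_1$ to
$X^nY^n\bar Z$ for some channel $\bar Z|Z^n$ \cite{RW}. The least rate of secret
key that they need is \cite{Winter}
\begin{equation}
\label{Eq:Winter}
K_c(X:Y|Z)=\min\{I(XY;V|U):\ XY-Z-U,\ X-UV-Y\}.
\end{equation}
We write $E_c(X:Y|Z)$ for the least rate when the key is replaced by ebits and
local quantum operations are allowed.

\subsection{Collaborative Scenario with Entanglement}

\begin{definition}
An $(n,R_P,R_K,G,E,\epsilon)$ \emph{entangled synthesis code} for $Q(XYZ)$ uses
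four independent resources:
\begin{itemize}
\item a uniform variable with at most $2^{nR_P}$ values, known to all parties;
\item a uniform variable with at most $2^{nR_K}$ values, known to Alice and Bob;
\item a state $\sum_t\sqrt{g_t}\,|t\rangle|t\rangle|t\rangle$ with at most $2^{nG}$
terms, shared by all parties;
\item a pure state of Alice and Bob with Schmidt rank at most $2^{nE}$.
\end{itemize}
Each party makes a local measurement, which may depend on the variables known to
that party. The law of the outcomes $\hat X^n\hat Y^n\hat Z^n$ must be within
$\epsilon$ of $Q^n$ in $\ell_1$. A rate tuple is \emph{achievable} if, for all
$\epsilon,\delta>0$ and all large $n$, there is such a code with every rate
increased by at most $\delta$.
\end{definition}

Three quantities refer to codes with no GHZ state and with $R_K=0$. We write
$E(R_P)$ for the least entanglement rate at public rate $R_P$, and $R_P(E)$ for
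the least public rate at entanglement rate $E$. For constant $Z$ we put
$E_c(X:Y)=E(0)$.

\begin{remark}
Arbitrary Schmidt coefficients are allowed so that no communication is needed.
The codes for Theorem~\ref{Thm:Latin} use only uniform coefficients. The other
codes use many copies of a few fixed bipartite states, which can also be made
from ebits with $o(n)$ bits of communication \cite{LP}.
\end{remark}

\section{Statement of Results}
\label{Sect:Results}

Our first result says when entanglement is cheaper than key.

\begin{theorem}
\label{Thm:Strict}
\begin{enumerate}
\item[(a)] For every pair $XY$ we have $I(X;Y)\leq E_c(X:Y)\leq C(X:Y)$.
Moreover, $E_c(X:Y)<C(X:Y)$ iff $I(X;Y)<C(X:Y)$.
\item[(b)] If $Q(XYZ)$ has full support and $C(XY:Z)\leq R_P<C(X:Y:Z)$, then
$E(R_P)<R_K(R_P)$.
\item[(c)] If $Q(XYZ)$ has full support and $K_c(X:Y|Z)>0$, then
$E_c(X:Y|Z)<K_c(X:Y|Z)$.
\end{enumerate}
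\end{theorem}

Next we find the rate at which entanglement is exchanged for public bits. We use
the convex duality for common information that goes back to Witsenhausen
\cite{Witsenhausen}. Let $\mc{P}$ be the set of product distributions
$P=p\times q\times r$ on $\mc{X}\times\mc{Y}\times\mc{Z}$, and put
\begin{equation}
\label{Eq:Phi}
\Phi(Q)=\max_\nu\int H(P)\,d\nu(P)=H(Q)-C(X:Y:Z),
\end{equation}
where $\nu$ ranges over the probability measures on $\mc{P}$ with mean $Q$. Let
$\mc{N}$ be the set of maximizers, which is convex and weakly compact. Let
\[
\Lambda=\{\lambda:\ H(P)\leq\langle\lambda,P\rangle\text{ for all }P\in\mc{P},
\text{ and }\langle\lambda,Q\rangle=\Phi(Q)\}.
\]
This is the superdifferential of the concave function $\Phi$ at $Q$. When $Q$
has full support it is nonempty, convex and compact.

Given $\lambda$ and $P=p\times q\times r$, set
$\bar\lambda(x,y)=\sum_zr(z)\lambda(x,y,z)$. Its interaction part and the variance
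of that part are
\begin{align*}
\xi_{\lambda,P}(x,y)&=\bar\lambda(x,y)-\sum_{x'}p(x')\bar\lambda(x',y)
-\sum_{y'}q(y')\bar\lambda(x,y')+\langle\bar\lambda,p\times q\rangle,\\
\mc{V}(\lambda,P)&=\langle\xi_{\lambda,P}^2,\,p\times q\rangle .
\end{align*}

\begin{theorem}
\label{Thm:Exchange}
If $Q(XYZ)$ has full support, then as $E\to0$,
\begin{equation}
\label{Eq:Exchange}
R_P(E)=C(X:Y:Z)-(\kappa+o(1))\sqrt{\frac{E}{\log(1/E)}},\qquad
\kappa=2\Bigl(\min_{\lambda\in\Lambda}\max_{\nu\in\mc{N}}
\int\mc{V}(\lambda,P)\,d\nu\Bigr)^{1/2}.
\end{equation}
If in addition $Z$ is constant, then $\kappa>0$ unless $X$ and $Y$ are
independent.
\end{theorem}

We call $Q$ a \emph{Latin distribution} if each of $X,Y,Z$ is a function of the
other two. Its support $\mc{S}$ is then a partial Latin square. Equivalently,
every product distribution supported in $\mc{S}$ is a point mass, that is,
$C(X:Y:Z)=H(XYZ)$.

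\begin{definition}
An \emph{abelian table} in $\mc{S}$ consists of a finite abelian group $\Ab$ and
injections $a,b,c$ of $\Ab$ into $\mc{X},\mc{Y},\mc{Z}$ such that all the
\emph{cells}
\[
\bigl(a(g),\,b(h),\,c(g+h)\bigr),\qquad g,h\in\Ab,
\]
lie in $\mc{S}$. A \emph{table decomposition} of $Q$ is a random abelian table,
written as $U=(\Ab,c)$ and $V=(a,b)$, such that a uniformly chosen cell $XYZ$ of
it has law $Q$.
\end{definition}

We fix one group in each isomorphism class, so there are finitely many tables.
The trivial group always gives a decomposition. Note that
$H(Z|U)=\Ex\log|\Ab|$.

\begin{theorem}
\label{Thm:Latin}
For a Latin distribution $Q$, the tuple $(R_P,R_K,G,E)$ is achievable iff some
table decomposition of $Q$ satisfies
\begin{align}
R_P+G&\geq H(Z)+I(XY;U|Z),\label{Eq:Public}\\
R_P+R_K+G+E&\geq H(XYZ)-\min\{G,\,H(Z|U)\}.\label{Eq:Sum}
\end{align}
\end{theorem}

The rates $R_K$ and $E$ enter only through their sum. Thus the support
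assumption in Theorem~\ref{Thm:Strict}(b) cannot be dropped. GHZ states do better
than public bits iff $\mc{S}$ contains an abelian table with $|\Ab|\geq2$.

\medskip
\noindent\textit{Example 1:}
Let $X$ and $Y$ be independent and uniform on a finite group $\Gamma$, and let
$Z$ be their product. In any abelian table, $\theta(g)=a(0)^{-1}a(g)$ satisfies
$b(h)=\theta(h)b(0)$, and hence $\theta(g)\theta(h)=\theta(g+h)$. So $\Ab$ embeds
in $\Gamma$ and $|\Ab|\leq\alpha(\Gamma)$. Conversely, take a largest abelian
subgroup and put $a(g)=sgt^{-1}$, $b(h)=th$ and $c(l)=sl$, with $s,t$ independent
and uniform on $\Gamma$. This decomposition has $I(XY;U|Z)=0$. The region is
therefore
\[
R_P+G\geq\log|\Gamma|,\qquad
R_P+R_K+G+E\geq2\log|\Gamma|-\min\{G,\log\alpha(\Gamma)\}.
\]
The groups $\mathbb{Z}_6$ and $S_3$ have the same classical region. With GHZ
states alone, the first costs $\log6$ and the second costs $\log12$.

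\medskip
\noindent\textit{Example 2:}
Let $Q(x,y,z)=(1+\varrho xyz)/8$ on $\{\pm1\}^3$, with $0<\varrho<1$. Flipping any
two signs preserves $Q$. By convexity, the minimum in Eq.~\eqref{Eq:Exchange} is
attained at an invariant function $\lambda=c-\beta xyz$. Every $\nu\in\mc{N}$ is
carried by the maximizers of $H(P)-\langle\lambda,P\rangle$ on $\mc{P}$. These have
full support, because entropy has infinite slope at the boundary. Also
$\beta\neq0$, since otherwise the only maximizer would be uniform. If $P$ has
means $m_X,m_Y,m_Z$, then
$\mc{V}(\lambda,P)=\beta^2m_Z^2(1-m_X^2)(1-m_Y^2)$. As
$\int m_Xm_Ym_Z\,d\nu=\varrho\neq0$, we get $\kappa>0$. Entanglement between Alice
and Bob thus has infinite marginal value here, although $X$ and $Y$ are
independent.

\section{Converse}
\label{Sect:Converse}

We write $o_\epsilon(1)$ for a quantity that vanishes with the error $\epsilon$,
uniformly in $n$ and in the code. By continuity of entropy, every joint entropy
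of the blocks $\hat X^n,\hat Y^n,\hat Z^n$ is within $n\,o_\epsilon(1)$ of its
ideal value. In particular, Holevo's bound gives $E_c(X:Y)\geq I(X;Y)$, which is
the only converse needed for Theorem~\ref{Thm:Strict}.

\subsection{The Exchange Rate}

For each small $E$, take a code with public rate at most $R_P(E)+E^2$ and with
entanglement rate at most $E+E^2$, including any private randomness. Choose
$\epsilon$ so small that all errors caused by it are $O(E^2)$, and apply
Lemma~\ref{Lem:Single} below.

Let $P_u$ be the law of $X'Y'Z'$ given $U=u$. Let $\bar P_u\in\mc{P}$ be the
product of its marginals, and let $\nu_E$ be the law of $\bar P_U$. Fix
$\lambda\in\Lambda$. Since $Z'$ is independent of $X'Y'$ given $u$, we have
$\langle\lambda,P_u-\bar P_u\rangle=\langle\xi_{\lambda,\bar P_u},P_u\rangle$. Hence
\begin{align}
H(Q)-R_P(E)-O(E^2)&\leq\Ex H(P_U)\leq\Ex H(\bar P_U)\label{Eq:Chain}\\
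&\leq\Ex\langle\lambda,\bar P_U\rangle
=\Phi(Q)-\Ex\,\xi_{\lambda,\bar P_U}(X',Y')+O(E^2).\notag
\end{align}
Lemma~\ref{Lem:Cov} now gives
\[
C(X:Y:Z)-R_P(E)\leq
\Bigl(2\Bigl(\int\mc{V}(\lambda,P)\,d\nu_E\Bigr)^{1/2}+o(1)\Bigr)
\sqrt{\frac{E}{\log(1/E)}}.
\]

Let $\nu$ be a weak limit point of $\nu_E$ as $E\to0$. Since
$I(X';Y'|U)\leq I(X';B|U)\to0$, Pinsker's inequality shows that $\nu$ has mean
$Q$. Eq.~\eqref{Eq:Chain} and $R_P(E)\leq C(X:Y:Z)$ give
$\int H\,d\nu\geq\Phi(Q)$, so $\nu\in\mc{N}$. As $\mc{V}(\lambda,\cdot)$ is
continuous,
$\limsup\int\mc{V}\,d\nu_E\leq\max_{\nu\in\mc{N}}\int\mc{V}\,d\nu$. Minimizing
over $\lambda$ proves the lower bound on $R_P(E)$ in Theorem~\ref{Thm:Exchange}.
\qed

\begin{lemma}
\label{Lem:Single}
Consider a code with rates $R_P$ and $E$, error $\epsilon$, and no other
resources. There is a finite variable $U$ and, for each value $u$, a pure state
$\phi_u$ on systems $AB$, local measurements on it with outcomes $X',Y'$, and an
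independently drawn $Z'$, such that $\|P_{X'Y'Z'}-Q\|_1\leq\epsilon$ and
\[
H(X'Y'Z'|U)\geq H(Q)-R_P-o_\epsilon(1),\qquad
I(X';B|U)\leq E,\qquad I(Y';A|U)\leq E.
\]
In each of the last two quantities, only one party has measured.
\end{lemma}
\begin{proof}
Let $U_0$ be the public variable. After adding local ancillas, we may assume
that Alice and Bob make projective measurements. They can then obtain their
letters one at a time, by commuting projections. Put
$U_j=(U_0,\hat X_{<j},\hat Y_{<j})$. Given $U_j$, their state is pure and
$\hat Z_j$ is independent of it. Let $e_j$ be the mean entanglement entropy of
this state, so that $e_1\leq nE$.

Measuring $\hat X_j$ lowers the mean entanglement by exactly
$I(\hat X_j;B|U_j)$, and then measuring $\hat Y_j$ cannot raise it. The two
measurements can be made in either order, so
\[
e_j-e_{j+1}\geq\max\{I(\hat X_j;B|U_j),\,I(\hat Y_j;A|U_j)\}.
\]
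Furthermore,
\[
\sum_jH(\hat X_j\hat Y_j\hat Z_j|U_j)\geq H(\hat X^n\hat Y^n\hat Z^n|U_0)
\geq n\bigl(H(Q)-R_P-o_\epsilon(1)\bigr).
\]
Take $J$ uniform on $\{1,\dots,n\}$, and set $U=(J,U_J)$ and
$X'Y'Z'=\hat X_J\hat Y_J\hat Z_J$.
\end{proof}

\medskip
The next lemma is proved in the Appendix. Pinsker's inequality would give only
$O(\sqrt E)$. The logarithm comes from using both information bounds together
with the purity of $\phi_u$.

\begin{lemma}
\label{Lem:Cov}
Let $X',Y'$ be the outcomes of local measurements on a pure state $\phi_U$, with
$I(X';B|U)\leq E$ and $I(Y';A|U)\leq E$. Let $p_u,q_u$ be their laws given $u$.
Suppose that $|\xi_u(x,y)|\leq L$ and $\sum_yq_u(y)\xi_u(x,y)=0$ for all $u,x$,
and put $\mc{V}=\Ex\langle\xi_U^2,p_U\times q_U\rangle$. Then
\[
|\Ex\,\xi_U(X',Y')|\leq\bigl(2\sqrt{\mc{V}}+o(1)\bigr)\sqrt{E/\log(1/E)}
\]
as $E\to0$, where $o(1)$ depends only on $E$, $L$, $|\mc{X}|$ and $|\mc{Y}|$.
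\end{lemma}

\subsection{Latin Distributions}

Put the code into the form \eqref{Eq:Normal}. Then $H(W)\leq n(R_P+G)$, and
$\phi$ has Schmidt rank at most $2^{n(R_K+E)}$. Let $J$ be uniform on
$\{1,\dots,n\}$ and define
\begin{equation}
\label{Eq:s}
s=\tfrac1nH(\hat Z^n|W)\leq H(\hat Z_J|WJ).
\end{equation}

Bob holds a copy of $w$. So, given $\hat Z^n=\mathbf z$, Alice's state is
$\sum_wP(w|\mathbf z)|w\rangle\langle w|$ tensored with her half of $\phi$. By
Holevo's bound,
\[
I(\hat X^n;\hat Y^n|\hat Z^n)\leq H(W|\hat Z^n)+n(R_K+E)
=H(W)-H(\hat Z^n)+ns+n(R_K+E).
\]
For a Latin distribution $H(Z)+I(X;Y|Z)=H(XYZ)$. Therefore
\begin{equation}
\label{Eq:ConvSum}
R_P+R_K+G+E\geq H(XYZ)-s-o_\epsilon(1).
\end{equation}
Given the original public variable $U_0$, Charlie's system has dimension at most
$2^{nG}$. A second use of Holevo's bound gives
\begin{equation}
\label{Eq:ConvG}
ns\leq H(\hat Z^n|U_0)\leq I(\hat X^n\hat Y^n;\hat Z^n|U_0)
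+H(\hat Z^n|\hat X^n\hat Y^n)\leq n(G+o_\epsilon(1)).
\end{equation}

To bound the public rate, let $C$ be Charlie's unmeasured system in
Eq.~\eqref{Eq:Normal}. Subadditivity of conditional entropy gives
\[
n(R_P+G)\geq I(\hat X^n\hat Y^n;C)\geq\sum_jI(\hat X_j\hat Y_j;C)-n\,o_\epsilon(1).
\]
Choose $f:\mc{X}\times\mc{Y}\to\mc{Z}$ with $z=f(x,y)$ on $\mc{S}$, and put
$F_j=f(\hat X_j,\hat Y_j)$. Charlie can measure either $\hat Z_j$ or $W$, so
\[
I(\hat X_j\hat Y_j;C)=I(F_j;C)+I(\hat X_j\hat Y_j;C|F_j)
\geq I(F_j;\hat Z_j)+I(\hat X_j\hat Y_j;W|F_j).
\]
It follows that
\begin{equation}
\label{Eq:ConvPub}
R_P+G\geq H(Z)+H(XY|Z)-H(\hat X_J\hat Y_J|F_JWJ)-o_\epsilon(1).
\end{equation}

It remains to identify the conditional laws given $W$ and $J$. Call $(\Ab,c)$ the
\emph{label} of a table. Let $\mc{T}$ be the set of distributions that are
mixtures of uniform distributions on abelian tables \emph{with one common label}.
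Apply Lemma~\ref{Lem:Stable} below to the measurements of the $j$-th letters. It
provides $T^*_{wj}\in\mc{T}$ whose marginals differ from $P(\hat X_j\hat Y_j|w)$
and $P(\hat Z_j|w)$ by $o_\epsilon(1)$ on average over $w$.

Draw a table $(U,V)$ from the mixture $T^*_{WJ}$, and let $X'Y'Z'$ be a uniform
cell of it. Then $U$ is a function of $WJ$, and $Z'=f(X',Y')$. The law of
$X'Y'Z'$ is within $o_\epsilon(1)$ of $Q$. By uniform continuity of entropy on
the fixed alphabets,
\begin{align*}
H(\hat Z_J|WJ)&\leq H(Z'|U)+o_\epsilon(1),\\
H(\hat X_J\hat Y_J|F_JWJ)&\leq H(X'Y'|Z'U)+o_\epsilon(1).
\end{align*}
Insert these into Eqs.~\eqref{Eq:s}--\eqref{Eq:ConvPub}. The law of $(U,V)$ lies
in a fixed simplex, so it has a limit point as $\epsilon$ and the rate slack
$\delta$ tend to zero. This limit is a table decomposition of $Q$ that satisfies
Eqs.~\eqref{Eq:Public} and \eqref{Eq:Sum}. \qed

\medskip
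We first prove an exact form of the rigidity statement. Let $\Pi_z$ be the
$\mc{X}\times\mc{Y}$ matrix with entry $1$ where $(x,y,z)\in\mc{S}$ and $0$
elsewhere. It is a partial permutation matrix, so $\|\Pi_z\|\leq1$.

\begin{lemma}
\label{Lem:Rigid}
Let $r,r_1,r_2,\dots$ be distributions on $\mc{Z}$. Let
$M_i\in\mathbb{C}^{\mc{X}\times\mc{Y}}$ and $\gamma_i\in\mathbb{C}^{\mc{Z}}$ satisfy
\begin{equation}
\label{Eq:Gamma}
|\gamma_i(z)|^2\leq r(z)r_i(z),\qquad\sum_i|\gamma_i(z)|^2\leq r(z),
\end{equation}
and $\sum_i\|M_i\|_{\rm tr}\leq1$. Suppose that
$T(x,y,z)=\sum_iM_i(x,y)\gamma_i(z)$ vanishes outside $\mc{S}$ and that
$\sum_{x,y}T(x,y,z)=r(z)$. Then $T\in\mc{T}$.
\end{lemma}
\begin{proof}
Discard the terms with $M_i=0$. Let $\mc{Z}'$ be the support of $r$, and let
$k=|\mc{Z}'|$. By Cauchy--Schwarz $\|\gamma_i\|_1\leq1$, so
\begin{equation}
\label{Eq:Test}
1=\sum_{\mc{S}}T=\sum_{i,z}\gamma_i(z)\Tr(\Pi_z^{\mathsf T}M_i)
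\leq\sum_i\|\gamma_i\|_1\|M_i\|_{\rm tr}\leq1.
\end{equation}
Equality forces $\gamma_i=r\chi_i$ with $|\chi_i|=1$ on $\mc{Z}'$. It also forces
$\chi_i(z)\Tr(\Pi_z^{\mathsf T}M_i)=\|M_i\|_{\rm tr}$ for $z\in\mc{Z}'$. By the
second condition in Eq.~\eqref{Eq:Gamma}, the number $N$ of terms obeys
\begin{equation}
\label{Eq:Count}
N\leq1/\max_zr(z)\leq k.
\end{equation}

Take a singular value decomposition $M_i=\sum_ls_lu_lv_l^\dagger$ with $s_l>0$.
Since $\Pi_z$ is a contraction, the trace equality implies
$\Pi_zv_l=\chi_i(z)u_l$ and $\chi_i(z)\Pi_z^{\mathsf T}u_l=v_l$. With
$L_i=\sum_ls_lv_lv_l^\dagger$, this reads
\begin{equation}
\label{Eq:Polar}
\chi_i(z)M_i=\Pi_zL_i,\qquad\chi_i(z)\Pi_z^{\mathsf T}M_i=L_i
\qquad(z\in\mc{Z}').
\end{equation}
Put $L=\sum_iL_i$. The slice $T_z=T(\cdot,\cdot,z)$ then satisfies
$T_z=r(z)\Pi_zL$ and $\Pi_z^{\mathsf T}T_z=r(z)L$. The matrix
$\Pi_z^{\mathsf T}T_z$ is diagonal, because $T_z$ vanishes wherever $\Pi_z$ does.
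Hence $L=\operatorname{diag}(q)$ for a distribution $q$. Let $\mc{Y}'$ be its
support. The ranges of the $L_i$ span $\mathbb{C}^{\mc{Y}'}$.

Fix $z_0\in\mc{Z}'$ and put $g_z=\Pi_{z_0}^{\mathsf T}\Pi_z$. By
Eq.~\eqref{Eq:Polar}, $g_z$ acts on the range of $L_i$ as the phase
$\chi_i(z)/\chi_i(z_0)$. The $g_z$ therefore restrict to commuting permutations
of $\mc{Y}'$. They preserve $q$, since $g_zL_ig_z^{\mathsf T}=L_i$. Let $\Ab$ be
the abelian permutation group that they generate. At most $N$ distinct
characters of $\Ab$ occur in $\mathbb{C}^{\mc{Y}'}$.

For $y\in\mc{Y}'$ and $z\in\mc{Z}'$, let $\pi_z(y)$ be the letter $x$ with
$(x,y,z)\in\mc{S}$. Then $\pi_z(y)=\pi_{z_0}(g_zy)$. Since $x$ and $y$ determine
$z$, the $k$ points $g_zy$ are distinct. So every orbit $O$ has $|O|\geq k$. On
the other hand, $O$ carries $|O|$ distinct characters, namely those trivial on
its stabilizer. With Eq.~\eqref{Eq:Count}, we conclude that $|O|=N=k$, that $r$
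is uniform on $\mc{Z}'$, and that all orbits carry the same characters. All
stabilizers are then equal, and hence trivial. Thus $|\Ab|=k$, and $z\mapsto g_z$
is a bijection from $\mc{Z}'$ to $\Ab$.

Let $c$ be the inverse of this bijection, and write $\Ab$ additively. For an
orbit with base point $y_0$, put $a(g)=\pi_{z_0}(g\cdot y_0)$ and
$b(h)=(-h)\cdot y_0$. This is an abelian table with label $(\Ab,c)$. The cells of
these tables partition the support of $T$, and on each table $T$ has the constant
value $q(y_0)/k$.
\end{proof}

\begin{lemma}
\label{Lem:Stable}
Suppose that measurements $\{A_x\},\{B_y\},\{C_z\}$ on a state
\eqref{Eq:Normal} give an outcome in $\mc{S}$ with probability at least
$1-\epsilon$. Then there are $T^*_w\in\mc{T}$ with
\[
\sum_wp_w\bigl(\|P(XY|w)-T_w^*(XY)\|_1+\|P(Z|w)-T_w^*(Z)\|_1\bigr)=o_\epsilon(1).
\]
The bound depends only on $\epsilon$, $\mc{S}$ and the alphabets.
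\end{lemma}
\begin{proof}
Let $A_x^{ww'}=\langle w|A_x|w'\rangle$, an operator on Alice's half of $\phi$, and
define $B_y^{ww'}$ in the same way. Put
\[
M_{ww'}(x,y)=\sqrt{\frac{p_{w'}}{p_w}}\,
\langle\phi|A_x^{ww'}\otimes B_y^{ww'}|\phi\rangle,\qquad
\gamma_{ww'}(z)=\langle w|C_z|w'\rangle,\qquad
T_w=\sum_{w'}M_{ww'}\otimes\gamma_{ww'}.
\]
The complex array $T_w$ has marginals $P(XY|w)$ and $r_w:=P(Z|w)$, because each
measurement sums to the identity. For fixed $w$, the vectors $\gamma_{ww'}$
satisfy Eq.~\eqref{Eq:Gamma} with $r=r_w$ and $r_i=r_{w'}$, because $C_z\geq0$
and $C_z^2\leq C_z$. We show that the other hypotheses of Lemma~\ref{Lem:Rigid}
nearly hold for most $w$. Set
\[
m_w=\sum_{w'}\|M_{ww'}\|_{\rm tr},\qquad
e_w=\sum_{(x,y,z)\notin\mc{S}}|T_w(x,y,z)|.
\]

Up to its prefactor, $M_{ww'}(x,y)$ is the inner product of $A_x^{w'w}\phi$ with
$B_y^{ww'}\phi$. Hence
$\|M_{ww'}\|_{\rm tr}\leq\sqrt{p_{w'}/p_w}\,\alpha_{ww'}\beta_{ww'}$, where
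$\alpha_{ww'}^2=\sum_x\|A_x^{w'w}\phi\|^2$ and
$\beta_{ww'}^2=\sum_y\|B_y^{ww'}\phi\|^2$. From $A_x^2\leq A_x$ and
$B_y^2\leq B_y$ we get $\sum_{w'}\alpha_{ww'}^2\leq1$ and
$\sum_w\beta_{ww'}^2\leq1$. By Cauchy--Schwarz, $\sum_wp_wm_w\leq1$.

Next, $\sqrt{p_w}\,T_w(x,y,z)$ is the component of
$(A_x\otimes B_y\otimes C_z)|\psi\rangle$ along $|www\rangle|\phi\rangle$. By
Bessel's inequality, $\sum_wp_w|T_w(x,y,z)|^2$ is at most the probability of the
outcome $(x,y,z)$. Thus $\sum_wp_we_w=O(\sqrt\epsilon)$. The estimate in
Eq.~\eqref{Eq:Test} gives $m_w\geq1-e_w$. So $m_w-1+2e_w$ is at least $e_w$ and
has mean $O(\sqrt\epsilon)$. By Markov's inequality,
\begin{equation}
\label{Eq:Good}
e_w\leq\epsilon^{1/4}\quad\text{and}\quad m_w\leq1+\epsilon^{1/4}
\end{equation}
outside a set of $w$ of probability $O(\epsilon^{1/4})$.

We claim that Eq.~\eqref{Eq:Good} puts $T_w$ within $o_\epsilon(1)$ of $\mc{T}$.
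If not, there is a sequence of such arrays, with $\epsilon\to0$, at distance
bounded away from $\mc{T}$. List the terms $M_i\otimes\gamma_i$ of each array in
order of decreasing $\|\gamma_i\|_2$, padding with zeros. Since
$\sum_i\|\gamma_i\|_2^2\leq1$, we have $\|\gamma_i\|_2\leq i^{-1/2}$. The terms
with $i>N$ therefore contribute at most $2N^{-1/2}$ to any entry, whatever the
dimension. Pass to a subsequence along which $r$ and every $M_i$, $\gamma_i$ and
$r_i$ converge. By the uniform tail bound, the arrays converge to the sum of the
limiting terms. By Fatou's lemma, this sum satisfies the hypotheses of
Lemma~\ref{Lem:Rigid}. It therefore lies in $\mc{T}$, a contradiction.

Finally, let $T_w^*$ be a point of the compact set $\mc{T}$ nearest to $T_w$.
\end{proof}

\section{Achievability}
\label{Sect:Coding}

All our codes use a two-layer form of Wyner's covering lemma.

\begin{lemma}[{\cite[Sect.~VI]{CHW}, \cite[Sect.~VII]{Cuff}}]
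\label{Lem:Cover}
Let $DUV$ be finite random variables, and let $R_1>I(D;U)$ and $R_2>I(D;V|U)$.
For $\epsilon,\delta>0$ and all large $n$, there are words $\mathbf u(i)$ and
$\mathbf v(i,k)$, with $i\leq2^{nR_1}$ and $k\leq2^{nR_2}$, such that the
following holds for uniform $(i,k)$. The two words are jointly $\delta$-typical
with probability at least $1-\epsilon$, and the output of $P_{D|UV}^n$ on them is
within $\epsilon$ of $P_D^n$ in $\ell_1$.
\end{lemma}

\begin{proposition}
\label{Prop:Hybrid}
If $XYZUV$ extends $Q$ and $XYV-U-Z$, then the rates
\[
R_P=I(XYZ;U),\qquad R_K=I(XY;V|U),\qquad E=\Ex\,\mc{E}(P_{XY|UV})
\]
are achievable with no GHZ state.
\end{proposition}
\begin{proof}
We follow \cite{CW}. Apply Lemma~\ref{Lem:Cover} with $D=XYZ$, with $i$ public
and $k$ private. For each pair $(u,v)$, Alice and Bob hold
$\lceil n(P(u,v)+\delta)\rceil$ copies of $|\sqrt{P_{XY|uv}}\rangle$. At the $m$-th
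occurrence of $(u,v)$ in their words, they measure the $m$-th copy in the
standard basis. The stock suffices when the words are typical. Charlie applies
$P^n_{Z|U}$. Truncating the stock to its typical Schmidt coefficients causes a
vanishing error and leaves Schmidt rank at most $2^{n(E+O(\delta))}$.
\end{proof}

\subsection{Strict Advantage}

For a bipartite $Q$, define
\[
\Psi(Q)=\max\sum_v\nu_v\bigl[H(P_v)-\mc{E}(P_v)\bigr],
\]
where the maximum is over all convex decompositions $Q=\sum_v\nu_vP_v$.
Restricting to product $P_v$ gives $\Phi(Q)=H(Q)-C(X:Y)$, so $\Psi\geq\Phi$.
Proposition~\ref{Prop:Hybrid}, with the private bits made from ebits, gives
\begin{equation}
\label{Eq:EcPsi}
E_c(X:Y)\leq H(Q)-\Psi(Q).
\end{equation}
Regard the support of $Q$ as a bipartite graph, and let $K$ be the connected
component that contains $XY$.

\begin{lemma}
\label{Lem:Gain}
If $\Psi(Q)=\Phi(Q)$, then $X-K-Y$.
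\end{lemma}
\begin{proof}
The function $\Psi$ is concave, and $Q$ is in the relative interior of the simplex
of distributions on its support. So there is a function $\lambda$ on that support
with $\Psi(Q)=\langle\lambda,Q\rangle$ and
\[
F(P):=H(P)-\mc{E}(P)-\langle\lambda,P\rangle\leq0
\]
throughout the simplex. If $\Psi(Q)=\Phi(Q)$, then $F(P)=0$ for each member
$P=p\times q$ of an optimal product decomposition.

Suppose that $Q(x',y')>0$ with $p(x')=0<q(y')$, and put
$P_t=(1-t)P+t\delta_{x'y'}$. Then $H(P_t)=H(P)+t\log(1/t)+O(t)$. Bob's half of
$|\sqrt{P_t}\rangle$ is a mixture, with weights $1-t$ and $t$, of two pure states
with squared overlap $q(y')$. Its second eigenvalue is $(1-q(y'))t+O(t^2)$, so
$\mc{E}(P_t)=(1-q(y'))\,t\log(1/t)+O(t)$. Hence
\[
F(P_t)=q(y')\,t\log(1/t)+O(t)>0
\]
for small $t$, which is impossible. The same argument applies with the parties
exchanged. The support of $P$ is therefore a whole component.

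Now put $P_t=P\cdot(1+t\xi)$, where $\xi$ is any function with
$\langle\xi,P\rangle=0$. The state $|\sqrt{P_t}\rangle$ is within $O(|t|)$ of a
product state, so $\mc{E}(P_t)=O(t^2\log(1/|t|))$. Since $F$ is maximal at $t=0$,
the derivative of $H(P_t)-\langle\lambda,P_t\rangle$ vanishes there. Thus
$\lambda+\log P$ is constant on the component, which determines $P$. All members
of the decomposition on one component coincide, and so $X-K-Y$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{Thm:Strict}]
(a) The lower bound was noted in Sect.~\ref{Sect:Converse}, and
Eq.~\eqref{Eq:EcPsi} gives $E_c\leq C$. If $E_c=C$, then $\Psi(Q)=\Phi(Q)$, and
so $X-K-Y$. As $K$ is a function of either variable,
$C(X:Y)\leq H(K)\leq I(X;Y)$. Conversely, $I=C$ forces $E_c=C$.

(b) Let $UV$ attain $R_K(R_P)>0$ in Theorem~\ref{Thm:CHW}. Redrawing $Z$ from $U$
changes neither rate, so we may assume $XYV-U-Z$. We claim that every
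$P_u=P_{XY|u}$ has full support.

Suppose not. Replace each of $X$ and $Y$, independently with probability $t$, by
a uniform letter. The Markov chains survive and $I(XY;V|U)$ does not grow. Some
zero of some $P_u$ shares a row or column with a nonzero entry, and it receives
mass of order $t$. Hence $H(XYZ|U)$ grows by at least $c\,t\log(1/t)-O(t)$ for
some $c>0$. The law of $XYZ$ has become $Q_t=Q+O(t)$. Since $Q$ has full support,
$Q=(1-t')Q_t+t'Q'$ for some distribution $Q'$ and some $t'=O(t)$. Let $U$ also
record which of these two terms is used. On the second term, let $U$ contain
$XYZ$ and let $V$ be constant. For small $t$, this extension of $Q$ has a strictly
smaller public rate and no larger private rate. Using the spare public bits as
private bits contradicts the minimality of $R_K(R_P)$. This proves the claim.

Since $R_K(R_P)>0$, some $P_u$ is not a product. Its support is connected, so
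$\Psi(P_u)>\Phi(P_u)$ by Lemma~\ref{Lem:Gain}. Keep $U$, and let a new private
variable select, given $u$, a decomposition that attains $\Psi(P_u)$. By
Proposition~\ref{Prop:Hybrid},
\begin{equation}
\label{Eq:Strict}
E(R_P)\leq\Ex[H(P_U)-\Psi(P_U)]<\Ex[H(P_U)-\Phi(P_U)]\leq I(XY;V|U).
\end{equation}

(c) Let $UV$ attain the minimum in Eq.~\eqref{Eq:Winter}. Each $P_u=P_{XY|u}$ is a
mixture of the laws $Q(XY|z)$, and so has full support. Some $P_u$ is not a
product, since $K_c>0$. The last two inequalities of Eq.~\eqref{Eq:Strict}
therefore hold again.

Alice draws $U^n$ and announces it. For each $u$, she and Bob fill the positions
where $u$ occurs with the output of a two-party code for $P_u$, of length
$\lceil n(P(u)+\delta)\rceil$. They set up the shared states by teleportation. By
Eq.~\eqref{Eq:EcPsi}, this takes $\Ex[H(P_U)-\Psi(P_U)]+O(\delta)$ ebits per copy.
Charlie can simulate the transcript, because $XY-Z-U$ and the teleportation
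messages are uniform and independent of everything else.
\end{proof}

\subsection{The Exchange Rate}

If $\kappa=0$ there is nothing to construct. Otherwise, note that
$\int\mc{V}(\lambda,P)\,d\nu$ is convex in $\lambda$ and linear in $\nu$. By the
minimax theorem \cite{Sion}, there are $\nu\in\mc{N}$ and $\lambda^*\in\Lambda$
such that $\lambda^*$ minimizes this integral over $\Lambda$, with value
$\mc{V}^*=\kappa^2/4$. Write $\xi_P=\xi_{\lambda^*,P}$, and replace each
$P\in\mc{P}$ by
\[
P_t(x,y,z)=P(x,y,z)\bigl(1-t\,\xi_P(x,y)\bigr).
\]
The functions $\xi_P$ are uniformly bounded, so for small $t$ this is a
distribution. It keeps $Z$ independent of $XY$ and has the same one-party
marginals as $P$. Hence $H(P_t)=H(P)-D(P_t\|P)=H(P)-O(t^2)$, uniformly in $P$.

The squared overlap of $|\sqrt{P_t(XY)}\rangle$ with the product state
$|\sqrt{P(XY)}\rangle$ is $1-\frac{t^2}4\mc{V}(\lambda^*,P)+O(t^3)$. A state whose
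largest Schmidt weight is at least $1-\theta\geq\frac12$ has entanglement at most
$h(\theta)+\theta\log|\mc{X}|$, where $h$ is the binary entropy. By concavity of
$h$,
\begin{equation}
\label{Eq:Ecost}
\int\mc{E}(P_t(XY))\,d\nu\leq(1+o(1))\,\frac{t^2\mc{V}^*}{4}\log\frac1{t^2}.
\end{equation}

The mean of $P_t$ is $Q-t\Theta$, where $\Theta=\int P\xi_P\,d\nu$. First-order
optimality of $\lambda^*$ on the convex set $\Lambda$ gives
\[
\langle\lambda,\Theta\rangle=\int\langle\xi_{\lambda,P}\,\xi_{\lambda^*,P},P\rangle\,d\nu
\geq\mc{V}^*\qquad\text{for all }\lambda\in\Lambda.
\]
The derivative of $\Phi$ at $Q$ in the direction $\Theta$ equals
$\min_{\lambda\in\Lambda}\langle\lambda,\Theta\rangle$
\cite[Thm.~23.4]{Rockafellar}, and so is at least $\mc{V}^*$.

Fix $\eta\in(0,1)$ and write
\[
Q=(1-\eta)(Q-t\Theta)+\eta\bigl(Q+\tfrac{1-\eta}{\eta}\,t\Theta\bigr).
\]
Decompose the first term into the $P_t$, and the second optimally into product
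distributions. Let $U$ index the resulting mixture. By Carath\'eodory's theorem,
we may take $U$ finite without changing the mean distribution, entropy or
entanglement. Then
\[
I(XYZ;U)\leq C(X:Y:Z)-(1-\eta)\,t\,\mc{V}^*+o(t).
\]
By Eq.~\eqref{Eq:Ecost}, an entanglement rate $E$ allows
$t=(2+o(1))\sqrt{E/(\mc{V}^*\log(1/E))}$. Proposition~\ref{Prop:Hybrid} with
constant $V$ therefore saves $((1-\eta)\kappa+o(1))\sqrt{E/\log(1/E)}$ public
bits. Letting $\eta\to0$ proves Eq.~\eqref{Eq:Exchange}.

Finally, let $Z$ be constant and suppose that $\kappa=0$. Take a minimizing
$\lambda$ and any $\nu\in\mc{N}$. Then $\nu$-almost every $P$ has
$\mc{V}(\lambda,P)=0$ and maximizes $H(P)-\langle\lambda,P\rangle$ on $\mc{P}$. Such a
maximizer has full support, so $\lambda(x,y)=\lambda_1(x)+\lambda_2(y)$. The
maximizer is then unique, and it must equal $Q$. Thus $X$ and $Y$ are
independent. This completes the proof of Theorem~\ref{Thm:Exchange}. \qed

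\subsection{Latin Distributions}

One GHZ state of dimension $|\Ab|$ samples an abelian table. Index its standard
basis by the characters $\chi$ of $\Ab$. Alice and Bob measure in the basis
$|\Ab|^{-1/2}\sum_\chi\chi(g)|\chi\rangle$, $g\in\Ab$, and Charlie measures in the
complex conjugate basis. The outcome $(g,h,l)$ has amplitude
$|\Ab|^{-2}\sum_\chi\chi(l-g-h)$, so it is uniform subject to $l=g+h$. The parties
output $a(g)$, $b(h)$ and $c(l)$. Charlie needs to know only the label.

Fix a table decomposition, and abbreviate
\[
H=H(XYZ),\qquad s=H(Z|U),\qquad R_0=H(Z)+I(XY;U|Z).
\]
Then $I(XYZ;U)=R_0-s$ and $I(XYZ;UV)=H-2s$. Apply Lemma~\ref{Lem:Cover} with
$D=XYZ$. For each label $u$, give the parties $\lceil n(P(u)+O(\delta))\rceil$ GHZ
states of the corresponding dimension, to be used in order at the occurrences of
$u$. This achieves
\[
(R_P,R_K,G,E)=(R_0-s,\ H-R_0-s,\ s,\ 0).
\]
The decomposition into trivial tables gives $(H(Z),H-H(Z),0,0)$. Replacing some
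private bits by public ones turns this into $(R_0,H-R_0,0,0)$. By time-sharing,
$(R_0-g,H-R_0-g,g,0)$ is achievable for all $0\leq g\leq s$.

Now let a tuple satisfy Eqs.~\eqref{Eq:Public} and \eqref{Eq:Sum}, and put
$g=\min\{G,s\}$. Keep GHZ states at rate $g$. Convert the others into public bits,
and all ebits into private bits. The public rate is then at least $R_0-g$, and
the total classical rate is at least $H-2g$. Using any surplus public bits as
private bits gives the tuple above. This proves Theorem~\ref{Thm:Latin}. \qed

\section{Conclusion}

We have described the benefit of entanglement in split-source synthesis for two
opposite classes of distributions. With full support, a weak correlation of size
$t$ costs only about $t^2\log(1/t)$ ebits, and ebits beat key wherever key is
needed. For Latin distributions no such perturbation is available. Ebits then
give nothing beyond key, and Fourier measurements on GHZ states, combined with
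classical covering, are optimal.

The region for distributions between these classes remains open, as does the
whole curve $R_P(E)$ for a general distribution with full support. Another
question is what happens when all three pairs of parties share ebits. The proof
of Lemma~\ref{Lem:Stable} uses the fact that Charlie's matrix elements are
scalars. When they are matrices, non-abelian groups may contribute through their
higher-dimensional representations.

\appendix[Proof of Lemma~\ref{Lem:Cov}]

We measure information in nats, which changes $E/\log(1/E)$ only by a factor
$1+o(1)$. For each $u$, let $\sigma=\operatorname{diag}(\sigma_k)>0$ hold the
Schmidt weights of $\phi_u$. Compress both measurements to the Schmidt supports
and transpose Alice's. Then $P_u(x,y)=\Tr(\sqrt\sigma A_x\sqrt\sigma B_y)$. Put
$\tilde A_x=A_x-p_u(x)\openone$ and $\tilde B_y=B_y-q_u(y)\openone$, where
$\openone$ is the identity. The dependence of these operators on $u$ is
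suppressed.

Define block-diagonal operators, with one block for each pair $(u,x)$ of positive
probability:
\[
\rho=\bigoplus P(u)\sqrt\sigma A_x\sqrt\sigma,\qquad
\tau=\bigoplus P(u)p_u(x)\,\sigma,\qquad
\Xi=\bigoplus\sum_y\xi_u(x,y)B_y.
\]
Then $D(\rho\|\tau)=I(X';B|U)\leq E$ and $\|\Xi\|\leq L$. Also
$\Tr\tau\Xi^2\leq\mc{V}$, because $(\sum_y\xi_uB_y)^2\leq\sum_y\xi_u^2B_y$. With
$\Delta=\rho-\tau$, the centering of $\xi_u$ gives
\begin{equation}
\label{Eq:Expand}
\Ex\,\xi_U(X',Y')=\Tr\Delta\Xi
=\sum_uP(u)\sum_{x,y}\xi_u(x,y)\sum_{k,l}\sqrt{\sigma_k\sigma_l}\,
(\tilde A_x)_{kl}(\tilde B_y)_{lk}.
\end{equation}

We use the formula of Lesniewski and Ruskai \cite{LR},
\begin{equation}
\label{Eq:LR}
D(\rho\|\tau)=\int_0^\infty
\Tr\bigl[\Delta\,(\mathsf L_\tau+s\mathsf R_\rho)^{-1}(\Delta)\bigr]\frac{ds}{(1+s)^2},
\end{equation}
where $\mathsf L$ and $\mathsf R$ denote left and right multiplication. It has two
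consequences. First, $\rho$ and $\tau$ are both at most $\bigoplus P(u)\sigma$.
Replacing them by this operator inside the inverse, and using
$\sigma_k+s\sigma_l\leq(1+s)\max(\sigma_k,\sigma_l)$, we get
\begin{equation}
\label{Eq:Min}
\sum_uP(u)\sum_{x,k,l}\min(\sigma_k,\sigma_l)\,|(\tilde A_x)_{kl}|^2\leq2E.
\end{equation}
The same bound holds for the $\tilde B_y$, since $I(Y';A|U)\leq E$. Second,
Cauchy--Schwarz applied to the integrand shows that every $K\neq0$ satisfies
\begin{equation}
\label{Eq:Var}
E\geq|\Tr K^\dagger\Delta|^2\int_0^\infty
\frac{ds}{(\Tr\tau KK^\dagger+s\Tr\rho K^\dagger K)(1+s)^2}.
\end{equation}

Let $\ell(k)=\lfloor\log(1/\sigma_k)\rfloor$. Let $\Xi_d$ keep the entries of $\Xi$
whose row $l$ and column $k$ satisfy $\ell(l)-\ell(k)=d$. For these entries,
$2^{-d-1}<\sigma_l/\sigma_k<2^{-d+1}$. We have $\Xi_{-d}=\Xi_d^\dagger$. We also
have $\|\Xi_d\|\leq L$, because $\Xi_d$ is a Fourier coefficient of
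$\theta\mapsto e^{i\theta\ell}\,\Xi\,e^{-i\theta\ell}$. Put $\delta=E\ln^2(1/E)$ and
$d_0=\lfloor\log(1/\delta)\rfloor$, and split Eq.~\eqref{Eq:Expand} into three
ranges.

\emph{The range $|d|\leq d_0$.} Here
$\sqrt{\sigma_k\sigma_l}\leq\sqrt{2/\delta}\,\min(\sigma_k,\sigma_l)$. By
Cauchy--Schwarz and both versions of Eq.~\eqref{Eq:Min}, the contribution is
$O(E/\sqrt\delta)=O(\sqrt E/\ln(1/E))$.

\emph{The range $|d|>2d_0$.} Here
$\sqrt{\sigma_k\sigma_l}\leq2\delta\max(\sigma_k,\sigma_l)$. Moreover,
$\sum_{k,l}\max(\sigma_k,\sigma_l)|(\tilde A_x)_{kl}|^2\leq2\Tr\sigma\tilde A_x^2\leq2$,
and likewise for $\tilde B_y$. The contribution is $O(\delta)$.

\emph{The range $d_0<|d|\leq2d_0$.} Put $K=\sum_{d_0<d\leq2d_0}\Xi_d$. The
contribution is at most $2|\Tr K^\dagger\Delta|$ in modulus. Since $\tau$ is
diagonal,
\[
\Tr\tau K^\dagger K\leq\Tr\tau\Xi^2\leq\mc{V},\qquad
\Tr\tau KK^\dagger\leq2^{-d_0}\Tr\tau K^\dagger K\leq2\delta\mc{V}.
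\]
By Pinsker's inequality and $\|K\|\leq Ld_0$,
\[
\Tr\rho K^\dagger K\leq\mc{V}':=\mc{V}+(Ld_0)^2\sqrt{2E}=\mc{V}+o(1).
\]
The integral in Eq.~\eqref{Eq:Var} is therefore at least
\[
\frac1{\mc{V}'}\int_0^\infty\frac{ds}{(2\delta+s)(1+s)^2}
=\frac{(1+o(1))\ln(1/E)}{\mc{V}'}.
\]
So this range contributes at most $(2\sqrt{\mc{V}}+o(1))\sqrt{E/\ln(1/E)}$. The
other two ranges contribute $o(\sqrt{E/\ln(1/E)})$, and the lemma follows. \qed

\end{document}
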